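# Min-Margin Active Learning Is Rate-Optimal for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-margin sampling trains $K$ models on bootstrap resamples of $n$ labeled examples. It then requests labels for the $B$ candidates, out of $U$, that come closest to any of the $K$ decision boundaries. We prove that this rule is rate-optimal for one-shot active learning of a randomly weighted teacher network of any fixed architecture with a dense first layer. The inputs may have any density bounded above and below on a cube of dimension at least two. The bootstrap models may come from any procedure that fits its data with networks of bounded size and nondegenerate margins. With $K$ independent of $n$, $B$ and $U$, a random network that fits the collected labels has error $O\big(\frac1{nB}+\frac1{n+U}\big)$, and no one-shot method has a better rate. In contrast, on very large pools, margin sampling with a random interpolating network gains only a bounded factor over the initial sample, whichever fixed batch size is used.

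## 1 Introduction

Labels are often bought in a single large order. A learner holding a small labeled sample must then decide, once, which members of a large pool to send for labeling. Ideally it would do so using only the training routine it already has.

Margin sampling [16] trains one model and picks the candidates nearest to its decision boundary. Jiang and Gupta [11] observed that such a batch loses diversity as the pool grows. They proposed *min-margin*, which scores a candidate by its smallest margin over several bootstrapped models, and found that it works well with neural networks. Their theorem concerns a linear SVM on a half-circle and uses every possible bootstrap model. It shows that min-margin finds a point closer to the true boundary than margin sampling does. This leaves open what test error the batch supports, whether a bounded ensemble is enough, and whether anything holds for nonlinear models.

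We answer these questions for noiseless labels. A bounded ensemble divides the passive error $1/n$ by a factor of order $B$, until the pool runs out of useful points, and this is optimal. With $B=n$ and a pool of size $n^2$, one batch improves the learning rate from $n^{-1}$ to $n^{-2}$. The training routine is a black box: it may be overparameterized, and may choose adversarially among the models that fit its data. The teacher's weights need not be identifiable.

Earlier guarantees for margin-based selection mostly concern linear models. Balcan, Broder and Zhang [2] and Balcan and Long [4] sample from a band of tuned width under uniform or log-concave inputs. Mussmann and Liang [15] study logistic regression. High-dimensional analyses include [13, 17, 19] and the recent work of Cui and Lu [6]. Query by committee has guarantees for exact posterior samples [8], whereas its bootstrap version [1] was proposed as a heuristic.

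For nonlinear models, the closest result we know is Friedman's bound on the disagreement coefficient of smooth parametric classes under regularity conditions [9]. It gives fast rates for methods that track all consistent hypotheses [5]. For such classes a two-stage rate near $1/(nB)$ is therefore to be expected. Our contribution is that an untuned bootstrap rule attains it with an arbitrary learner, and with no smoothness or identifiability assumption. Active learning with neural networks has also been analyzed for specially designed algorithms, in one dimension [12] and at nonparametric rates [21].

The remaining sections are as follows.

- Section 2 gives the setting and the algorithm, and explains the mechanism in the plane.
- Section 3 states two guarantees for min-margin and two lower bounds.
- Section 4 discusses limitations. The Appendix contains the proofs.

## 2 Min-Margin Sampling with a Black-Box Learner

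### 2.1 Preliminaries

Inputs are drawn from a distribution $\mu$ on $\Omega=(0,1)^d$, with $d\ge2$, whose density lies between $1/\Lambda$ and $\Lambda$. Labels lie in a finite set $\mathcal Y$. We write $\operatorname{err}(h,h')=\mu\{h\ne h'\}$. The decision boundary $\partial h$ is the set of points of $\Omega$ at which $h$ is not locally constant.

Fix an o-minimal expansion of the real field [7]. "Definable" always refers to this structure.

**Definition 1 (Tame family).** A family of classifiers $h_\theta:\mathbb R^d\to\mathcal Y$, $\theta\in\mathbb R^p$, is *tame* if each set $\{(\theta,x):h_\theta(x)=y\}$ is definable.

There is an o-minimal structure containing arithmetic, comparisons, $\exp$ and $\operatorname{erf}$ [18]. Thus every fixed architecture built from ReLU, sigmoid, tanh, GELU, pooling, normalization and attention layers is tame.

We make three assumptions throughout, and take all procedures to be measurable.

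**Teacher.** Labels are given by $h_{\theta^*}$, from a tame family of the form $h_\theta(x)=\tilde h_\xi(Wx+b)$ with $\theta=(W,b,\xi)$. The vector $\theta^*$ is random and has a Lebesgue density, which the learner need not know. The initial sample $\mathcal T_0$ has $n$ labeled points, and the candidate set $\mathcal Z$ has $U$ unlabeled points. All these points are i.i.d. from $\mu$ and independent of $\theta^*$.

**Learner.** The possibly randomized procedure $H$ maps a labeled sequence to a model $f$ in a second tame family $\mathcal F$. If some $h_\theta$ labels the whole sequence correctly, then so does $f$.

**Margin.** Every model returned by $H$ has a nonnegative margin function with
$$
\operatorname{margin}(f,x)\le\Lambda\operatorname{dist}(x,\partial f),\qquad \mu\{x:\operatorname{margin}(f,x)\le t\}\le\Lambda t\quad\text{for all }t>0. \tag{1}
$$

The geometric margin $\operatorname{dist}(x,\partial f)$ satisfies (1) for every tame family, after enlarging $\Lambda$; see fact (F2) in the Appendix. The gap between the two largest class scores satisfies the first inequality when the scores are uniformly Lipschitz. The second inequality then rules out near-ties on large regions.

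### 2.2 Min-margin Algorithm

We analyze the algorithm of [11] unchanged, including its stratified bootstrap. The fraction $\beta>0$ is fixed, and $1\le B\le U$.

> **Algorithm 1 (Min-margin [11]).**
> 1. Let $N_y$ count the examples of class $y$ in $\mathcal T_0$. Independently for $k=1,\dots,K$, draw $\lfloor\beta N_y\rfloor$ examples with replacement from each class $y$, and run $H$ on them to get $f_k$.
> 2. Give each $x\in\mathcal Z$ the score $\min_k\operatorname{margin}(f_k,x)$.
> 3. Request the labels of the $B$ lowest-scoring candidates.

To measure test error we also need a final fit. Let $\pi$ be the standard Gaussian distribution on the teacher's parameter space. A *random interpolator* is a draw from $\pi$ conditioned on fitting all the labels it is given.

Some restriction on the final fit is necessary. Any $n+B$ points leave an empty slab of width $1/(n+B+1)$. A model from a slightly larger tame family can fit every label and still be wrong on that whole slab.

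### 2.3 A Planar Illustration

Consider a short piece of the true boundary in the plane. When the pool is huge, the batch lies almost exactly on the boundaries of the $f_k$.

A model boundary that runs parallel to the truth, at distance $1/n$, yields identical labels and little information. Suppose instead that it crosses the truth at an angle of order $1/n$. Points spaced $1/B$ apart along it then have heights above the truth spaced $1/(nB)$ apart. Their labels locate the true boundary, at one place, to that accuracy. Finitely many such measurements should determine a teacher with finitely many parameters.

This also suggests why one model is too few. To first order, doubling the teacher's displacement from the model leaves the crossing points unchanged, so the batch cannot reveal the size of the displacement. The mechanism needs $d\ge2$, since in one dimension there is no curve to move along.

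The main difficulty is to prove that shallow crossings occur everywhere, although $H$ may try to stay on one side of the truth.

## 3 Theoretical Analysis

Put
$$
\delta_K=\frac{K}{nB}+\frac1{n+U}.
$$

Like the theorem in [11], our first result measures how close the labeled points come to the true boundary. A *box* is an open axis-parallel box with rational corners and closure in $\Omega$, with one axis marked as vertical. We permute coordinates and write $x=(x',x_d)$, with $x_d$ vertical.

**Definition 2 (Window).** A box $D$ is a *window* for $h$ if there are labels $y^+\neq y^-$ and a continuous function $\psi$ on the base of $D$, with values in the middle third of its vertical side, such that $h=y^+$ almost everywhere in $D$ above the graph of $\psi$ and $h=y^-$ almost everywhere below it. A set *brackets the window within $\varepsilon$* if it contains a point of $D$ with $x_d-\psi(x')\in(0,\varepsilon]$ and another with $x_d-\psi(x')\in[-\varepsilon,0)$.

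Every smooth piece of boundary between two classes has arbitrarily small windows.

**Theorem 1 (Selection).** For every box $D$ and $\gamma>0$ there are $K_0,C,n_0$ such that, for all $K\ge K_0$, $n\ge n_0$ and $1\le B\le U$, the following holds with probability at least $1-\gamma$. If $D$ is a window for the teacher, then $\mathcal T_0$ and the min-margin batch together bracket it within $C\delta_K$.

Our main theorem turns this into a bound on test error.

**Theorem 2 (Error of min-margin).** For every $\gamma>0$ there are $K_0,C,n_0$ such that, for all $K\ge K_0$, $n\ge n_0$ and $1\le B\le U$, a random interpolator $\hat\theta$ of $\mathcal T_0$ and the min-margin batch satisfies
$$
\mathbb P\left[\operatorname{err}(h_{\hat\theta},h_{\theta^*})\le C\left(\frac{K}{nB}+\frac1{n+U}\right)\right]\ge1-\gamma .
$$

The constants depend on $\gamma,\beta,\Lambda$, the two families and the law of $\theta^*$. They do not depend on $H$. The proof also gives a deterministic final fit with the same rate. That fit needs to know only a countable list of architectures containing the teacher's.

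A *one-shot method* is any rule that sees $\mathcal T_0$ and $\mathcal Z$, requests $B$ labels at once, and outputs a classifier. It may be randomized, and may know $\mu$ and the law of $\theta^*$. Call a teacher *nonconstant* if two classes have positive mass.

**Theorem 3 (Optimality).** For every $\gamma>0$ there is $c>0$ such that, for all $n\ge1$ and $1\le B\le U$, the output $\hat h$ of any one-shot method satisfies
$$
\mathbb P\left[h_{\theta^*}\text{ is nonconstant and }\operatorname{err}(\hat h,h_{\theta^*})\le c\left(\frac1{nB}+\frac1{n+U}\right)\right]\le\gamma .
$$

So min-margin with $K=K_0$ is optimal up to a constant, for each architecture and simultaneously for all batch and pool sizes. Taking $U=B$ shows that random sampling has error at least of order $1/(n+B)$.

Finally, we compare with margin sampling.

**Theorem 4 (Margin sampling saturates).** Let $\theta^*\sim\pi$, and suppose the teacher is nonconstant with positive probability. Draw one random interpolator of $\mathcal T_0$, and label the $B$ candidates nearest to its decision boundary. There is $c>0$, independent of $B$, such that for every $B$ and every rule for producing the final classifier $\hat h$,
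$$
\liminf_{n\to\infty}\ \liminf_{U\to\infty}\ \mathbb P\left[\operatorname{err}(\hat h,h_{\theta^*})\ge c/n\right]\ge c .
$$

With the same learner and margin, and in the same limit, min-margin has error at most $CK_0/(nB)$ with probability $1-\gamma$. Its advantage therefore grows linearly with the batch size.

## 4 Conclusion and Discussion

A bounded number of bootstrap models supplies all the diversity needed for an optimal one-shot rate. This holds for every tame teacher family with a dense first layer, and for every interpolating learner with tame outputs and margins satisfying (1). The reason is that a bootstrap sample sometimes hides more about the true boundary than a model of bounded complexity can hedge against.

These are results about rates for a fixed dimension and architecture. The constants, including $K_0$, are very large, and we do not justify the default $K=25$ of [11]. We assume noiseless labels and make no claim that the final fit can be computed efficiently. Theorem 4 takes $n$ large relative to $B$. Useful constants for particular training algorithms, label noise and repeated batches remain open in this generality.

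## References

[1] N. Abe and H. Mamitsuka. Query learning strategies using boosting and bagging. *ICML*, 1998.

[2] M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.

[3] M.-F. Balcan, S. Hanneke and J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 2010.

[4] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[5] D. Cohn, L. Atlas and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

[6] H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] Y. Freund, H. S. Seung, E. Shamir and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

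[9] E. Friedman. Active learning for smooth problems. *COLT*, 2009.

[10] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[11] H. Jiang and M. Gupta. Minimum-margin active learning. arXiv:1906.00025, 2019.

[12] M. Karzand and R. Nowak. MaxiMin active learning in overparameterized model classes. arXiv:1905.12782, 2019.

[13] G. Kolossov, A. Montanari and P. Tandon. Towards a statistical theory of data selection under weak supervision. *ICLR*, 2024.

[14] T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois Journal of Mathematics*, 1998.

[15] S. Mussmann and P. Liang. On the relationship between data efficiency and error for uncertainty sampling. *ICML*, 2018.

[16] T. Scheffer, C. Decomain and S. Wrobel. Active hidden Markov models for information extraction. *IDA*, 2001.

[17] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022.

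[18] P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 1999.

[19] A. Țifrea, J. Clarysse and F. Yang. Margin-based sampling in high dimensions: when being active is less efficient than staying passive. *ICML*, 2023.

[20] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[21] Y. Zhu and R. Nowak. Active learning with neural networks: insights from nonparametric statistics. *NeurIPS*, 2022.

# Appendix

The positive constants $c,C$ may change from line to line. We use the following standard facts.

**(F1) Cell decomposition [7].** For any $k$, definable sets and functions decompose into finitely many $C^k$ pieces, and definable functions of one variable are piecewise monotone. The number of pieces is bounded over a definable family. Points can be chosen definably from a definable family of nonempty sets. If all fibers of a definable surjection have the same dimension, it is the dimension of the domain minus that of the image. A definable set is null exactly when it has less than full dimension, or equivalently empty interior. For nonempty definable $A$, $\dim(\bar A\setminus A)<\dim A$. The critical values of a definable $C^1$ map form a null set.

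**(F2) Covering [20].** If a member of a definable family has dimension at most $k$, then its intersection with a ball of radius $r$ is covered by $C(r/t)^k$ balls of radius $t\le r$. Here $C$ depends only on the family.

**(F3) Nets [7, 10].** A definable family of sets has finite VC dimension. Hence, for any $\varepsilon,\gamma>0$, there is $m$ such that $m$ or more i.i.d. points from any distribution hit every member of mass at least $\varepsilon$, with probability at least $1-\gamma$.

## A Proof of Theorem 1

The proof has three main steps.

1. We hide a random shear of size $O(1/n)$ in the teacher. It is written as a sequence of digits at decreasing scales, each digit being an affine function.
2. With probability bounded below, a bootstrap sample omits every point that reveals a given digit or any later one. The retained points confine the model to a corridor with more corners than the model can follow. Its boundary must then cross the true boundary for some value of the hidden digit.
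3. The digit takes that value with constant probability. With enough digits, this happens at some scale.

We begin with the geometry of the corridor. An *arc* is the graph of a $C^2$ function on an open interval whose second derivative is monotone.

**Lemma 1.** Given $M\ge1$, put $N=7M$, $I=(0,N+1)$ and $E(s)=\sum_{j=1}^N|s-j|$. There are $\tau\in(0,1/4]$, $L<\infty$ and a finite set $\mathcal L$ of affine functions, each satisfying $|\ell|\le E$ on $I$, with the following property.

Let $\Gamma$ be a union of at most $M$ arcs. Suppose that for all $s\in I$ outside a set of measure at most $\tau$, some $(s,y)\in\Gamma$ has $|y|\le E(s)+2\tau$. Then there are $\ell\in\mathcal L$ and a function $g$ on a subinterval of $I$, with graph in $\Gamma$, such that $g-\ell$ is $L$-Lipschitz and takes both values $3\tau$ and $-3\tau$.

*Proof.* For each $j=1,\dots,N$, choose such a point with $|s-j|\le\tau$. Some arc, the graph of $g$, contains seven of them. Their abscissas $s_1<\dots<s_7$ are at least $1/2$ apart, and $|g(s_k)|\le A:=N(N+1)+1$.

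Second divided differences show that $|g''|\le16A$ somewhere in $(s_1,s_3)$ and somewhere in $(s_5,s_7)$. By monotonicity, this bound holds throughout $[s_3,s_5]$. With the mean value theorem, we get $|g'|,|g''|\le C_1:=20A(N+1)$ on that interval. Set $r=1/(2C_1)$ and $\tau=r/16$; these depend only on $M$.

For $u\in[-1,1]^N$, let $\ell_u(s)=\sum_ju_j(s-j)$. Let $i$ be the integer within $\tau$ of $s_4$. Since
$$
|g(s_4)|\le\sum_{j\ne i}|s_4-j|+3\tau,
$$
we can choose the $u_j$ with $j\neq i$ so that $|\ell_u(s_4)-g(s_4)|\le4\tau$ for every $u_i\in[-1,1]$. Then choose $u_i=\pm1$ so that $a=g'(s_4)-\ell_u'$ has $|a|\ge1$. By Taylor's theorem,
$$
\big|(g-\ell_u)(s_4\pm r)\mp ar\big|\le4\tau+C_1r^2/2=r/2 .
$$
So $g-\ell_u$ has opposite signs at $s_4\pm r$, with magnitude at least $r/2=8\tau$ at both points.

Take $\mathcal L$ to be a finite $\tau$-net of $\{\ell_u\}$ in the supremum norm on $I$, chosen from that set, and take $L=C_1+N$. ∎

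Call a model $f$ *$c$-informative* for a window $(D,\psi)$ if, for all $t>0$ and $|\omega|\le1/n$,
$$
\operatorname{vol}_{d-1}\Big\{x'\text{ in the base of }D:\ \operatorname{dist}\big((x',\psi(x')+\omega),\partial f\big)\le t\Big\}\ge c\min(1,nt). \tag{2}
$$

**Lemma 2.** For every box $D$ and $\gamma\in(0,1)$ there are $K_0,c,n_0$ with the following property. For $n\ge n_0$, the probability that $D$ is a window for the teacher and none of $f_1,\dots,f_{K_0}$ is $c$-informative is at most $5\gamma$.

*Proof.* Write $x=(s,z,x_d)$, where $s$ is one horizontal coordinate and $z$ collects the others. If $d=2$, regard $z$ as taking a single value.

When $D$ is a window for $h_\theta$, its function $\psi_\theta$ is definable uniformly in $\theta$. So the planar sets
$$
\{(s,\,x_d-\psi_\theta(s,z)):(s,z,x_d)\in D\cap\partial f\}
$$
form a definable family indexed by $(\theta,f,z)$. For given $\theta$ and $f$, they have empty interior for almost every $z$. By (F1) there is $M$ such that each member with empty interior is, outside finitely many vertical lines, a union of at most $M$ arcs.

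Apply Lemma 1 with this $M$. Rescale $s$ affinely so that it ranges over $I$ in $D$. Arcs remain arcs under this change, under vertical rescaling, and under subtraction of an affine function of $s$.

**Step 1: a hidden shear.** Choose $J$ with $(1-1/|\mathcal L|)^J\le\gamma$. Put $\kappa=1+N(N+1)/\tau$ and $R_j=R\kappa^{J-j}$, where $R\ge1/\tau$ will be fixed in Step 3. Then
$$
\sum_{i>j}R_i\sup_IE\le\tau R_j. \tag{3}
$$
For a word $\sigma=(\ell_1,\dots,\ell_J)\in\mathcal L^J$, let $a_\sigma=n^{-1}\sum_jR_j\ell_j$. Define $\theta^\sigma$ by absorbing the corresponding shear into $(W,b)$, so that
$$
h_{\theta^\sigma}(s,z,x_d)=h_\theta(s,z,x_d-a_\sigma(s)).
$$
Each map $\theta\mapsto\theta^\sigma$ is linear and tends to the identity as $n\to\infty$. Since $\theta^*$ has a density, applying this map changes its law by $o(1)$ in total variation. We may therefore use the teacher $(\theta^*)^\sigma$, with $\sigma$ uniform and independent.

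By Fatou's lemma, it now suffices to prove a failure bound of $4\gamma+o(1)$ for almost every fixed $\theta$, with $K_0$ and $c$ independent of $\theta$.

Whether $D$ is a window, and which classes have positive mass, are definable properties of $\theta$. They are thus locally constant at almost every $\theta$. We may assume that $D$ is a window for $h_\theta$, with data $\psi,y^\pm$, since otherwise there is no failure for large $n$. For large $n$, it is then a window for every $h_{\theta^\sigma}$, with function $\psi+a_\sigma$.

**Step 2: coupling the initial samples.** Let $P$ be the distribution of the label $h_\theta(X)$ for $X\sim\mu$. Let $\Xi$ be the set of $x\in\Omega$ where some $h_{\theta^\sigma}$ differs from $h_\theta$. On each vertical line, $h_\theta$ changes value a bounded number of times. Hence $\mu(\Xi)\le C/n$, uniformly in $\theta$.

Draw labels $y_1,\dots,y_n$ i.i.d. from $P$. For each $i$, independently draw a stream $X_{i,1},X_{i,2},\dots$ from $\mu$. Let $X_i^\sigma$ be the first point of this stream that $h_{\theta^\sigma}$ labels $y_i$.

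Given the labels, $(X_i^\sigma,y_i)_{i\le n}$ has the correct conditional law for an initial sample from $h_{\theta^\sigma}$. The label distribution of $h_{\theta^\sigma}$ has the same support as $P$ and differs from it by $O(1/n)$. Their $\chi^2$ divergence is therefore $O(n^{-2})$, and that of their $n$-fold products is $O(1/n)$.

At a cost of $o(1)$, we may thus use these coupled samples. All words now share one label sequence, so they can also share the indices drawn by the stratified bootstrap and the randomness of $H$.

**Step 3: a corridor for every prefix.** For a prefix $\alpha=(\ell_1,\dots,\ell_{j-1})$ with $1\le j\le J$, put $a_\alpha=n^{-1}\sum_{i<j}R_i\ell_i$. Define the rescaled height
$$
Y_\alpha(x)=\frac n{R_j}\big(x_d-\psi(s,z)-a_\alpha(s)\big).
$$
By (3), for every completion of $\alpha$ the true boundary in $D$ is
$$
Y_\alpha=\ell_j(s)+e(s),\qquad e\text{ affine},\quad |e|\le\tau\text{ on }I. \tag{4}
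$$
Every completion therefore gives the label $y^\pm$ to almost all of the *collar*
$$
A_\alpha^\pm=\{x\in D:\ E(s)+\tau<\pm Y_\alpha(x)<E(s)+2\tau\}.
$$

Call $i$ a *pin* for $\alpha$ if, for one of the two signs, $X_{i,1}\in A^\pm_\alpha$ and $y_i=y^\pm$. Almost surely, a pin has $X_i^\sigma=X_{i,1}$ for all completions $\sigma$ of $\alpha$.

We have $P(y^\pm)\ge\operatorname{vol}(D)/(3\Lambda)$ and $\mu(A_\alpha^\pm)\ge cR/n$. So the number of pins in each collar is binomial with mean at least $cR$, where $c$ does not depend on $R$ or $\theta$. Given their number, they are i.i.d. from $\mu$ restricted to the collar.

The number of prefixes does not depend on $R$. By (F3), we can fix $R$ so large that the following holds with probability at least $1-\gamma$:

> $(\ast)$ For every $\alpha$, each $f\in\mathcal F$ that labels the pins for $\alpha$ correctly equals $y^\pm$ on all but a fraction $\tau/(4(N+1))$ of the volume of $A^\pm_\alpha$.

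Call $i$ *relevant* if $X_{i,1}$ lies in some collar, or if $X_i^\sigma$ depends on $\sigma$. In the second case, the first stream point in $\Xi\cup\{h_\theta=y_i\}$ must lie in $\Xi$. Given $y_i$, this has probability at most $\mu(\Xi)/P(y_i)$. The expected number of relevant indices is thus at most
$$
n|\mathcal Y|\,\mu(\Xi)+n\sum_{\alpha,\pm}\mu(A_\alpha^\pm)\le C.
$$
With probability at least $1-\gamma$, there are at most $Q=\lceil C/\gamma\rceil$ of them.

Condition on labels and streams for which this bound and $(\ast)$ hold. At a further cost of $o(1)$, assume that each class $y$ has at least $nP(y)/2$ examples. The word $\sigma$ is still uniform.

**Step 4: the model must cross a possible boundary.** Let $\mathcal B_\alpha$ be the event that a bootstrap sample contains every pin for $\alpha$ and no other relevant index. As the class sizes grow, any $Q$ indices are omitted asymptotically independently, each with probability $e^{-\beta}$. So for large $n$,
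$$
\mathbb P(\mathcal B_\alpha)\ge p_0:=\tfrac12\min(e^{-\beta},1-e^{-\beta})^Q .
$$

On $\mathcal B_\alpha$, the training sequence is the same for all completions of $\alpha$. Hence so is the resulting model $f$, and $f$ labels the pins correctly.

All vertical fibers of a collar have the same length. By $(\ast)$, for all but a fraction $\tau/(2(N+1))$ of the base points $(s,z)$, the model takes the value $y^+$ somewhere in the upper fiber and $y^-$ somewhere in the lower fiber. Between those two points lies a point of $\partial f$ with $|Y_\alpha|\le E(s)+2\tau$.

By Markov's inequality, for at least half of the $z$ the exceptional $s$ have measure at most $\tau$. Lemma 1 applies to almost all these slices, in the coordinates $(s,Y_\alpha)$. Thus some $\ell\in\mathcal L$ satisfies its conclusion for a fraction at least $1/(2|\mathcal L|)$ of the $z$. In that case we say that $f$ *crosses* $\ell$.

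By the pigeonhole principle, there is $\ell(\alpha)\in\mathcal L$ such that
$$
\mathbb P\big(\mathcal B_\alpha\text{ occurs and }f\text{ crosses }\ell(\alpha)\big)\ge p_0/|\mathcal L|. \tag{5}
$$
This choice depends on $\alpha$, the labels and the streams, but not on the later digits.

**Step 5: the teacher picks that boundary.** The digits are independent and uniform. So, except with probability $(1-1/|\mathcal L|)^J\le\gamma$, some prefix $\alpha$ of $\sigma$ is followed by $\ell_j=\ell(\alpha)$.

Fix such a word and prefix. The bootstrap models are conditionally independent. By (5), among $K_0=\lceil|\mathcal L|\log(1/\gamma)/p_0\rceil$ of them, one crosses $\ell_j$ except with probability $\gamma$.

It remains to check (2) for this model. In each of its crossing slices, take $g$ from Lemma 1 and $e$ from (4). The function $g-\ell_j-e$ is $(L+1)$-Lipschitz, and its range contains $[-2\tau,2\tau]$.

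Given $|\omega|\le1/n$ and $t>0$, set $\omega'=n\omega/R_j\in[-\tau,\tau]$ and $t'=\min(\tau,nt/R_j)$. The set
$$
\{s:\ |(g-\ell_j-e)(s)-\omega'|\le t'\}
$$
is mapped onto an interval of length $2t'$, so its measure is at least $2t'/(L+1)$. For each such $s$, the point at height $\omega$ above the true boundary is within $t$ of $\partial f$.

Integrating over $z$ gives (2), with $c$ depending only on $D$, $M$ and $R_1$. The failure probabilities total $4\gamma+o(1)$. ∎

*Proof of Theorem 1.* Condition on the teacher, the initial sample and the models. Suppose $D$ is a window and one model is $c$-informative. The pool is still i.i.d. from $\mu$.

Set $t=\gamma B/(\Lambda KU)$. By (1), the expected number of candidates with score at most $t$ is at most $\gamma B$. With probability at least $1-\gamma$ there are fewer than $B$ of them, and then all are selected.

Let $\varepsilon\le1/n$. By (1), and by (2) applied with $t/\Lambda$, the points of $D$ with score at most $t$ and $x_d-\psi(x')\in(0,\varepsilon]$ have mass at least $c'\varepsilon\min(1,nt)$. The same holds for $[-\varepsilon,0)$. Take
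$$
\varepsilon=\frac{\log(2/\gamma)}{c'U\min(1,nt)}\le C\Big(\frac1U+\frac K{nB}\Big).
$$
If this $\varepsilon$ is at most $1/n$, the pool hits both sets with probability at least $1-\gamma$.

Separately, for large $n$, the initial sample alone brackets the window within $C/n$ with probability at least $1-\gamma$. So, except with probability $8\gamma$, we obtain a bracket within $C\min(\varepsilon,1/n)\le C\delta_K$. Rescaling $\gamma$ finishes the proof. ∎

## B Proof of Theorem 2

We cover almost all of parameter space by countably many pieces, on each of which finitely many windows control the error. Decomposing a class into countably many well-behaved subclasses is an idea used in active learning by [3]. The velocity bound in Lemma 3 is a weak form of generic Verdier regularity [14]; we prove what we need directly.

We sort the points $(\theta,x)\in\mathbb R^p\times\Omega$ into three types.

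- The point is *flat* if the label is almost everywhere constant in a neighborhood of it. This constant is its *essential label*.
- The point is *regular* if, near it and for some vertical axis, the label takes two different constant values above and below a $C^1$ graph $x_d=\psi(\theta,x')$.
- Otherwise it is *singular*.

Let $\Gamma_\theta$ be the set of $x$ for which $(\theta,x)$ is regular. For $x\in\Gamma_\theta$, define the normal velocity
$$
\phi(\theta,x)=\frac{\nabla_\theta\psi}{\sqrt{1+|\nabla_{x'}\psi|^2}}\in\mathbb R^p .
$$
Up to sign, it does not depend on the axis. It is nonzero, because a change of $b$ can translate the boundary vertically.

**Lemma 3.** There is an open definable set $G\subseteq\mathbb R^p$ with null complement such that:

1. For $\theta\in G$, the singular $x$ form a set of dimension at most $d-2$, and almost every $x$ is flat with essential label $h_\theta(x)$.
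2. On $G$, $\nu(\theta)=\sup_{x\in\Gamma_\theta}|\phi(\theta,x)|$ is locally bounded, and $q(\theta)=\dim\operatorname{span}\{\phi(\theta,x):x\in\Gamma_\theta\}$ is locally constant.
3. Every definable $C^1$ path $(\theta_s)_{s\in[0,1]}$ in $G$ satisfies
$$
\operatorname{err}(h_{\theta_0},h_{\theta_1})\le C\int_0^1\sup_{x\in\Gamma_{\theta_s}}|\dot\theta_s\cdot\phi(\theta_s,x)|\,ds .
$$

Here empty suprema are zero.

*Proof.* (1) Take a $C^1$ cell decomposition of $\mathbb R^p\times\Omega$ on whose cells the label is constant. Outside a definable set of dimension at most $p+d-2$, each point either lies in an open cell or has a neighborhood split by a single $C^1$ hypersurface, with constant label on each side.

A point of the second kind is flat or regular, unless the normal to the hypersurface has zero $x$-component. In that case it is a critical point of the projection of the hypersurface to $\theta$. Remove the critical values. Also remove the $\theta$ over which the exceptional set has dimension above $d-2$, or the non-open cells have dimension $d$. By (F1), the removed sets and their closures are null.

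(2) Fix a bounded cube of parameters, and let $S_\lambda$ be its subset where $\nu>\lambda$. Choose $x_\lambda(\theta)\in\Gamma_\theta$ with $|\phi|>\lambda$, definably in $(\lambda,\theta)$.

Near almost every $\theta\in S_\lambda$, the map $x_\lambda$ is $C^1$ and satisfies the local equation $x_d=\psi(\theta,x')$. Differentiating this equation gives $\|Dx_\lambda\|\ge|\phi|>\lambda$.

On the other hand, each coordinate of $x_\lambda$ lies in $(0,1)$. It has a bounded number of monotone pieces on every coordinate line, uniformly in $\lambda$. Hence $\int_{S_\lambda}\|Dx_\lambda\|\le C$, and $\operatorname{vol}(S_\lambda)\le C/\lambda$.

So $\nu$ is finite almost everywhere. Since $\nu$ and $q$ are definable, they are continuous outside a further closed definable null set, which we remove.

(3) The essential label is locally constant on the open set of flat points. So, for almost every $x$ with $h_{\theta_0}(x)\ne h_{\theta_1}(x)$, some $(\theta_s,x)$ is not flat.

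The singular pairs $(s,x)$ form a definable set of dimension at most $d-1$, whose projection to $x$ is null. The regular pairs are parameterized locally by $(s,x')$, and their projection to $x$ has Jacobian $|\dot\theta_s\cdot\nabla_\theta\psi|$. By the area formula, the volume of this projection is at most
$$
\int_0^1\int_{\Gamma_{\theta_s}}|\dot\theta_s\cdot\phi|\,d\mathcal H^{d-1}\,ds .
$$
Finally, $\mathcal H^{d-1}(\Gamma_\theta)\le C$ by (F2). ∎

**Lemma 4.** The set $G$ is a countable union of compact sets, called *patches*, of the following kind. A patch $\Theta$ is a closed cube in definable $C^1$ coordinates $(w,\tilde w)\in\mathbb R^q\times\mathbb R^{p-q}$. The gradients $\nabla w_i(\theta)$ span the same space as the vectors $\phi(\theta,x)$. There are boxes $D_1,\dots,D_q$ that are windows for all $\theta\in\Theta$, with functions $\psi_i(\theta,\cdot)$ and with constant labels everywhere on each side of the graph.

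Moreover, for $\theta,\theta'\in\Theta$ and $\Delta=\|w(\theta)-w(\theta')\|_\infty$:

(a) $\operatorname{err}(h_\theta,h_{\theta'})\le C_\Theta\Delta$.

(b) If $\Delta>0$, then for some $i$ the difference $\psi_i(\theta,\cdot)-\psi_i(\theta',\cdot)$ has constant sign and magnitude at least $\Delta/2$ on the whole base of $D_i$.

(c) If $h_\theta=h_{\theta'}$ on a set that brackets every $D_i$ within $\varepsilon$ for $h_{\theta'}$, then $\Delta\le2\varepsilon$.

*Proof.* Fix $\theta_0\in G$, and let $q=q(\theta_0)$. Choose $x_1,\dots,x_q\in\Gamma_{\theta_0}$ with linearly independent velocities. Let $\psi_i$ be the local graph at $x_i$, and put $w_i(\theta)=\psi_i(\theta,x_i')$.

Near $\theta_0$, the gradients $\nabla w_i$ are independent multiples of velocities. Since $q$ is locally constant, they span all the velocities. Add $p-q$ linear coordinates $\tilde w$ to obtain a chart, and let $\Theta\subset G$ be a small closed cube in this chart, centered at $\theta_0$.

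By Lemma 3(2), $|u\cdot\phi(\theta,x)|\le C\|Dw(\theta)u\|_\infty$ for $\theta\in\Theta$. Applying Lemma 3(3) to a straight segment in the chart gives (a). When $q=0$, we read $\Delta=0$.

Next, write $\nabla_\theta\psi_i(\theta,x')=\sum_jc_{ij}(\theta,x')\nabla w_j(\theta)$. The coefficients are continuous, and equal $\mathbf 1_{i=j}$ at $x'=x_i'$. Choose small boxes $D_i\ni x_i$ and shrink $\Theta$, so that the boxes are windows throughout $\Theta$ and $\sum_j|c_{ij}-\mathbf 1_{i=j}|\le1/2$. Integrating along the straight segment gives
$$
\big|\psi_i(\theta,x')-\psi_i(\theta',x')-(w_i(\theta)-w_i(\theta'))\big|\le\Delta/2 .
$$
An index attaining $\Delta$ gives (b). If $\Delta>2\varepsilon$, one of the bracketing points in that box lies strictly between the two graphs, where the classifiers differ. This proves (c).

The interiors of these cubes cover $G$, so countably many of them suffice. ∎

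*Proof of Theorem 2.* It is enough to treat $\theta^*\sim\pi$. Indeed, any law with a density is absolutely continuous with respect to $\pi$. A sufficiently small failure probability under $\pi$ therefore gives failure probability at most $\gamma$ under that law.

List the patches as $\Theta_1,\Theta_2,\dots$. Find the first patch containing a parameter that fits all the observed labels, and let $\mathcal O$ be the set of all such parameters in that patch. We first show that, with high probability, $\mathcal O$ is nonempty and all its members have error at most $C\delta_K$.

For almost every $\theta^*$, there is a least index $i^*$ such that $\Theta_{i^*}$ contains some $\theta'$ with $\operatorname{err}(h_{\theta'},h_{\theta^*})=0$. By compactness and Lemma 4(a), the error has a positive minimum on each earlier patch. Choose $i_0$ and $\rho>0$ such that, with probability at least $1-\gamma$, we have $i^*\le i_0$ and all these minima are at least $\rho$.

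By (F3), for large $n$ the initial sample rules out every parameter of error at least $\rho$, except with probability $\gamma$. Given $\theta^*$, a fixed choice of $\theta'$ almost surely agrees with the teacher on all $n+U$ points. On these events, $\theta'\in\mathcal O\subseteq\Theta_{i^*}$.

The boxes of $\Theta_{i^*}$ are windows for $h_{\theta'}$. They are therefore windows for the teacher, with the same graphs. Apply Theorem 1 to the finitely many boxes of $\Theta_1,\dots,\Theta_{i_0}$, with total failure probability $\gamma$. By Lemma 4(c) and (a), with probability at least $1-3\gamma$,
$$
\mathcal O\ne\emptyset\quad\text{and}\quad\operatorname{err}(h_\theta,h_{\theta^*})\le C\delta_K\ \text{ for all }\theta\in\mathcal O. \tag{6}
$$
Returning a member of $\mathcal O$ is the deterministic fit mentioned in Section 3. The argument is unchanged if the list interleaves the patches of countably many architectures.

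Now condition on the unlabeled points, the algorithm's randomness and the observed labels. Every parameter that fits these labels would have produced the same run. So $\theta^*$ has the law of $\pi$ conditioned on fitting them, and so does $\hat\theta$.

Hence (6) also holds with $\hat\theta$ in place of $\theta^*$, with the same probability. The triangle inequality gives error at most $2C\delta_K$ with probability at least $1-6\gamma$. Rescaling $\gamma$ finishes the proof. ∎

## C Proof of Theorem 3

Suppose $\theta\in G$ has no regular point. Its flat points are then the complement in $\Omega$ of a definable set of dimension at most $d-2$, so they form a connected set. It follows that $h_\theta$ is almost everywhere constant.

A nonconstant teacher therefore almost surely has a regular point, and hence a window. Finitely many boxes account for all but an arbitrarily small part of this event. It thus suffices to prove the theorem with "nonconstant" replaced by "$D$ is a window", for one fixed box $D$.

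Let $\theta^s$ denote the teacher $\theta$ translated vertically by $s$, and draw $s$ uniformly from $[0,s_0]$. Take $s_0$ less than a third of the height of $D$. As in Step 1 of Lemma 2, we can take it so small that:

- replacing $\theta^*$ by $(\theta^*)^s$ changes its law by at most $\gamma$ in total variation;
- with probability at most $\gamma$, $D$ is a window for $(\theta^*)^s$ but not for $\theta^*$.

Fix a $\theta$ with window $D$. The region between two translates of its graph gives
$$
\operatorname{err}(h_{\theta^s},h_{\theta^{s'}})\ge c|s-s'|\qquad(s,s'\in[0,s_0]). \tag{7}
$$

Fix also the $n+U$ points and the method's randomness. By (F1), the label of each point is constant on each of at most $M$ intervals partitioning $[0,s_0]$, where $M$ depends only on the teacher family.

The initial labels thus split $[0,s_0]$ into at most $Mn$ intervals. On each of them the batch is fixed, and its labels split that interval into at most $MB$ parts. Also, all $n+U$ labels together create at most $M(n+U)$ intervals. So the number of possible outputs is at most
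$$
M^2\min(nB,n+U)\le2M^2/\delta_1 .
$$

By (7), each output has error at most $\varepsilon$ only for $s$ in an interval of length $C\varepsilon$. The probability of error at most $\varepsilon$ is therefore at most $C\varepsilon/(s_0\delta_1)$. This is at most $\gamma$ when $\varepsilon$ is a small enough multiple of $\delta_1$. Rescaling $\gamma$ finishes the proof. ∎

## D Proof of Theorem 4

We compare two teachers, displaced from the trained model by $v/n$ and $2v/n$, and show that the batch rarely tells them apart.

Let $X$ be the initial inputs and $\theta_1$ the model used for selection. Let $V$ be the set of parameters that fit the initial labels. Then $\theta_1\sim\pi$ is independent of $X$. Given $(X,\theta_1)$, the teacher has the law of $\pi$ conditioned on $V$.

A nonconstant teacher almost surely has a regular point, and $\phi\ne0$ there. So some patch $\Theta$ has $q\ge1$. Let $\Theta'$ be the concentric cube of half the size, and put $m=\pi(\Theta')>0$. For $\theta_1\in\Theta'$, $|v|\le1$ and large $n$, let $h^v$ be the classifier with chart coordinates $(w(\theta_1)+v/n,\tilde w(\theta_1))$.

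**Step 1: both teachers are plausible.** Let $\mathcal E$ be the event that
$$
\theta_1\in\Theta',\qquad \pi(V\cap\Theta)\ge\tfrac m4\pi(V),\qquad \|w(\theta)-w(\theta_1)\|_\infty\le C/n\ \text{ for all }\theta\in V\cap\Theta .
$$
Given $V$, the model $\theta_1$ is drawn from $\pi$ conditioned on $V$. So the first condition holds while the second fails with probability at most $m/4$.

Given $\theta_1\in\Theta'$, the points $X$ bracket all the boxes of $\Theta$ within $C/(2n)$, except with probability $m/4$, if $C$ and then $n$ are large. Lemma 4(c) then gives the third condition. Thus $\mathbb P(\mathcal E)\ge m/2$.

The density of $\pi$ in the chart is bounded above and below. On $\mathcal E$, we therefore have $\pi(V)\le Cn^{-q}$. By Lemma 4(a), parameters with the same $w$ give almost everywhere equal classifiers. By Fubini's theorem, we may identify them on the sampled points.

It follows that, on $\mathcal E$, the conditional law of the teacher gives the classifiers $h^v$ density at least $c$ with respect to $dv$, over those $|v|\le1$ for which $h^v$ fits the initial labels.

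By Lemma 4(a), we can fix $r\le1/2$ with the following property. For each $|v|\le r$, the probability that $\theta_1\in\Theta'$ and one of $h^v,h^{2v}$ disagrees with $h_{\theta_1}$ on $X$ is at most $m/4$.

Let $S=\{v:r/2\le|v|\le r\}$. By Lemma 4(b), $\operatorname{err}(h^v,h^{2v})\ge2c_1/n$ for $v\in S$, with $c_1>0$. If the two teachers agree on all labeled points, they lead to the same output, which has error at least $c_1/n$ for one of them.

Let $P_{n,U}(v)$ be the probability that $\theta_1\in\Theta'$ and $h^v\ne h^{2v}$ at some selected point. Integrating over $v$ and $2v$ gives
$$
\mathbb P\big[\operatorname{err}(\hat h,h_{\theta^*})\ge c_1/n\big]\ge c\int_S\big(m/4-P_{n,U}(v)\big)\,dv. \tag{8}
$$
None of these constants depends on $B$.

**Step 2: the batch cannot separate them.** Fix $\theta_1\in\Theta'$, and let $\Sigma$ be the closure of $\partial h_{\theta_1}$. Let $u$ be the tangent vector at $\theta_1$ with chart coordinates $(v,0)$. Let $F\subseteq\Sigma$ consist of the points on $\partial\Omega$, the singular points, and the regular points where $u\cdot\phi=0$.

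At each regular point, $u\cdot\phi$ is a nonzero linear form in $v$. So (F1) and Lemma 3(1) give $\dim F\le d-2$ for almost every $v$. Fix such a $v$.

Consider a point of $\Sigma\setminus F$. If it is flat, then $h^v=h^{2v}$ almost everywhere in a fixed neighborhood, for large $n$. If it is regular, then in a fixed neighborhood and for large $n$, the boundaries of $h^v$ and $h^{2v}$ lie on the same side of $\Sigma$, at distance at least a constant times $1/n$.

Let $F_\eta$ be the open $\eta$-neighborhood of $F$. By compactness, for every $\eta>0$, all large $n$, and then all small $t$, the two classifiers agree almost everywhere within distance $t$ of $\Sigma\setminus F_\eta$.

By (F2), $F_\eta$ is covered by $O(\eta^{2-d})$ balls of radius $2\eta$. Inside each of them, $\Sigma$ is covered by $O((\eta/t)^{d-1})$ balls of radius $t$. Hence the $t$-neighborhood of $\Sigma\cap F_\eta$ has mass $O(\eta t)$. The $t$-neighborhood of all of $\Sigma$ has mass at least $ct$, because $h_{\theta_1}$ has a window.

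Now let $t$ be the $(B+1)$-th smallest distance from a candidate to $\Sigma$. It tends to zero in probability as $U\to\infty$. Given $t$, the selected points, in random order, are i.i.d. from $\mu$ restricted to the $t$-neighborhood of $\Sigma$. In this limit, they separate $h^v$ from $h^{2v}$ with probability $O(B\eta)$.

Since $\eta$ was arbitrary, Fatou's lemma gives
$$
\limsup_{n\to\infty}\ \limsup_{U\to\infty}\int_SP_{n,U}(v)\,dv=0 .
$$
Substituting this into (8) proves the theorem. ∎
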